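# Least-Cost Network Control under Peak Capacities in Almost-Linear Time, for Divisible Traffic with Slightly Relaxed Deadlines

Claude

*Autonomous unpublished manuscript*

**Abstract.** Real-time services need traffic delivered by a deadline, at low cost, over links whose capacity is enforced in every slot. Cai, Llorca, Tulino and Molisch cast this task as a constrained Markov decision process of exponential size, solved its average-capacity relaxation, and proposed a heuristic for the problem itself. We give an approximation scheme for the peak-constrained problem with divisible traffic.

Consider a single-destination network with $m$ links, lifetimes up to $L$ and integer data bounded by $U$. Arrival vectors are i.i.d. over time, with an unknown joint law and total rate at least $1/U$. Our online policy never exceeds a capacity, costs at most $1/U$ per slot more than the best online policy of reliability $\gamma$, and delivers a fraction $\gamma-\varepsilon$ of the traffic at most $\lfloor\varepsilon L\rfloor$ slots late. Its routing tables are computed centrally, with $m^{1+o(1)}(\log mU)^{\mathrm{poly}(1/\varepsilon)}$ operations per $L$ slots beyond reading the arrivals.

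For traffic known in advance, the scheme is deterministic and polynomial in $1/\varepsilon$. It approximates the quickest multicommodity flow, with one destination per commodity, within $1+\varepsilon$ in both horizon and cost, in almost-linear time per commodity on any directed network.

## I. Introduction

Industrial control, augmented reality and similar services produce data that is useful only for a short time. Their users judge a network by its *timely throughput*, the rate of on-time delivery, while the operator pays for every transmission. Cai et al. [1] combine these concerns in the *delay-constrained least-cost dynamic network control problem* $\mathscr P_0$.

When capacities need only hold on average, [1] reduces the problem to a linear program in the mean arrival rates. Peak capacities raise two further obstacles. First, performance depends on the whole arrival distribution, and traffic already in the network may have to be rerouted when a burst appears. Second, time must be tracked slot by slot, so the work grows with the lifetime $L$. This leads to two questions:

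- *Can a policy compete with the optimal online policy, for every arrival law and all capacities, with about the work of a static flow computation?*
- *Can the time axis be coarsened to a number of steps that depends on neither the lifetime nor the network size?*

We answer both affirmatively for divisible traffic and every fixed accuracy $\varepsilon$, at a loss of $\varepsilon$ in reliability and $\varepsilon L$ in delay.

### A. Related Work

The RCNC algorithm of [1] solves a look-ahead program in each slot, with a stated complexity of $O(L^4m^2)$ at full look-ahead and no optimality guarantee. Later work applies reinforcement learning [2]. Singh and Kumar [3] prove asymptotic optimality as capacities grow. Tsanikidis and Ghaderi [4] obtain a $(1-\varepsilon)$-approximation for capacities $\Omega(\varepsilon^{-2}\log(L/\varepsilon))$. Both rely on link loads concentrating around their means, which fails for large or correlated bursts.

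Problem $\mathscr P_0$ is also a multistage stochastic linear program. Sampling gives polynomial algorithms for broad classes of such programs with a fixed number of stages [5], [6]. Cetin, Chen and Goldberg [7] remove the dependence on the horizon for packing problems in which each request uses few resources. These results do not give almost-linear time in the network size.

With known traffic, the problem is one of *flows over time*. It is NP-hard with costs [8] or with several commodities [9]. The approximation scheme of Fleischer and Skutella [10] condenses time to $O(n/\varepsilon^2)$ layers for $n$ nodes. The resulting network has order $mn/\varepsilon^2$ arcs per commodity, and this construction is still in use [11].

Static problems are better understood. Almost-linear time is known for minimum-cost flow [12] and, per commodity, for approximate multicommodity flow [13]. Length-constrained flows can be approximated with overhead polynomial in the length bound [14], and restricted shortest paths in near-linear time [15]. None of these problems imposes a capacity at every instant.

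### B. Contributions

1. We construct a virtual network with $O(\varepsilon^{-6}\log(1/\varepsilon))$ time levels that tracks peak capacities within a factor $1+\varepsilon$, and time within an $\varepsilon$ fraction of the horizon. This provides a lifetime mapping with a loss analysis, of the kind called for in [1, Sec. VIII-B].
2. We reduce optimization over this network to ordinary minimum-cost flows, by means of a regret inequality (Lemma 3).
3. For known traffic, we obtain an almost-linear-time scheme that relaxes deadlines and cost (Theorem 1). It removes the factor $n$ inherent in time condensation.
4. For i.i.d. arrivals of unknown law, the same inequality couples present decisions to sampled futures. This gives an approximation scheme for $\mathscr P_0$ (Theorem 2).

Several ingredients are borrowed. Replacing a deterministic clock by a Markov chain is classical in numerical control [16]. Smoothing and slowing down a schedule come from [10], and flow matching comes from [1]. Lemma 3 is related to alternating divergence minimization [17], and the nested sampling to [6]. The price updates follow [18], [19], and the virtual queue follows [20].

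Sections II and III give the model and the theorems. Sections IV and V construct and solve the virtual network. Sections VI and VII present the two algorithms, and Section VIII concludes.

**Table I: Notation**

| Symbol | Description |
|---|---|
| $d_e,\ C_e,\ c_e$ | Delay, capacity and unit cost of link $e$ |
| $L,\ T,\ U$ | Maximum lifetime, horizon, bound on the data |
| $\gamma,\ \lambda,\ h^\star$ | Reliability level, total arrival rate, optimal cost |
| $K,\ \Delta$ | Highest level, duration of a level |
| $P,\ E,\ \Gamma$ | Window length, drift tolerance, smoothing length |
| $v(x),\ D$ | Clock violation, coupling function |

## II. System Model

### A. Network Model

The network is a directed graph with $n$ nodes and $m\ge n$ links. Link $e$ has an integer delay $d_e\ge0$, capacity $C_e\ge1$ and unit cost $c_e\ge0$. Traffic entering $e$ at time $t$ leaves it at time $t+d_e$. The model of [1] has $d_e=1$.

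Traffic is divisible, as are the flow variables of [1], and may wait at nodes for free. We call an infinitesimal piece of traffic a *particle*. A random choice made by a particle represents a proportional split, so flows are expectations over these choices.

### B. Arrival Model

*Random arrivals.* Time is slotted, all $d_e\ge1$, and there is one destination. At the start of slot $t$, an integer amount $a_i^{(l)}(t)$ with lifetime $l\in\{1,\dots,L\}$ appears at node $i$. It is due at time $t+l$. The vectors $a(t)$ are i.i.d., with arbitrary dependence among their entries. We assume $\|a(t)\|_1\le U$ and $\lambda=\mathbb E\|a(t)\|_1\ge1/U$.

*Known traffic.* Time is continuous, as in [10]. Each commodity in a set $\Phi$ has one destination. Each request $s\in\mathcal S$ has a commodity, a source different from its destination, an integer volume $\lambda_s\ge1$, and an integer release time and due date in $[0,T]$.

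### C. Computation Model

All input integers are at most $U\ge4$, and $1/\varepsilon\ge2$ is an integer. Running times count arithmetic operations, including $\exp$, $\ln$ and rounding. We use the following result.

**Fact 1** ([12, Thm. 1.1]). *A minimum-cost flow on $A$ arcs, with integer demands, capacities and costs of absolute value at most $Z$, can be computed deterministically in time $A^{1+o(1)}\log^2Z$.*

## III. Problem Formulation

### A. Known Traffic

A *schedule* gives each request a probability distribution over timed walks that start no earlier than its release. Given an integer budget $B\ge1$, problem $\mathscr P_T$ asks for a schedule that delivers everything on time, costs at most $B$, and enters each link $e$ at rate at most $C_e$ at all times. Let $N=|\Phi|m+|\mathcal S|$.

**Theorem 1.** *There is a deterministic algorithm that, in time $N^{1+o(1)}\mathrm{poly}(\log U,1/\varepsilon)$, either correctly declares $\mathscr P_T$ infeasible or returns a schedule that*

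1. *delivers all traffic, each particle at most $\varepsilon T$ late;*
2. *respects every capacity at all times;*
3. *costs at most $(1+\varepsilon)B$.*

*The schedule is returned as routing tables from which the timed walks are sampled.*

*Proof:* See Section VI and Appendix C. ∎

**Corollary 1** (Quickest flows). *Let all traffic be released at time $0$, and let $T^\star<\infty$ be the infimum of the horizons feasible with budget $B$. A schedule with horizon at most $(1+\varepsilon)T^\star$ and cost at most $(1+\varepsilon)B$ can be found within the same time bound.*

*Proof:* The total capacity gives $T^\star\ge1/(mU)$. Serving requests one at a time along cheapest paths gives $T^\star\le|\mathcal S|(n+1)U$. Apply Theorem 1 with accuracy $\varepsilon/3$ on a rational grid of horizons with consecutive ratios at most $1+\varepsilon/3$, rescaling time to integers. Keep the smallest horizon that succeeds. ∎

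### B. Random Arrivals

An *admissible* policy sends only traffic that is present, and at most $C_e$ units into link $e$ per slot. It may be randomized and may use the arrival law and the entire past. Let $Y(t)$ be the volume delivered on time in slot $t$, and let $h(t)$ be the cost of that slot. The problem of [1] is

$$\mathscr P_0:\quad h^\star=\inf\ \limsup_{t\to\infty}\frac1t\sum_{t'<t}\mathbb E\,h(t')\quad\text{s.t.}\quad\liminf_{t\to\infty}\frac1t\sum_{t'<t}\mathbb E\,Y(t')\ge\gamma\lambda,$$

where the infimum is over admissible policies.

**Theorem 2.** *There is a randomized online policy, given only the network and $L,U,\gamma,\varepsilon$, with the following properties for every arrival law of Section II-B under which $\mathscr P_0$ is feasible.*

1. *It respects every capacity in every slot.*
2. *Its long-run expected rate of deliveries that are at most $\lfloor\varepsilon L\rfloor$ slots late is at least $(\gamma-\varepsilon)\lambda$.*
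3. *Its long-run expected cost per slot is at most $h^\star+1/U$.*
4. *Computing its routing tables takes $m^{1+o(1)}(\log mU)^{\mathrm{poly}(1/\varepsilon)}$ operations per frame of $24L/\varepsilon$ slots, plus $\mathrm{poly}(1/\varepsilon)$ operations per nonzero arrival entry.*

*Proof:* See Section VII and Appendices D and E. ∎

**Remark 1.** The benchmark $h^\star$ is the peak-constrained optimum with the original deadlines. When $\varepsilon<1/L$, the policy also meets the original deadlines. For bounded lifetimes, the regime recommended in [1], no deadline relaxation is therefore needed.

**Remark 2.** Planning is centralized, and the dependence on $\varepsilon$ is too large for direct use. In Theorem 1 the budget is relaxed by $1+\varepsilon$, whereas [10] preserves it. Without costs, Corollary 1 relaxes only the horizon.

## IV. The Virtual Network

### A. Randomized Lifetime Mapping

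Rounding link delays to a coarse grid can accumulate an error at each of $n$ hops. We instead round at random, after the particle has committed to the link.

Let $T$ bound all due dates, and let $\eta\le1/50$ with $1/\eta$ an integer. Set

$$\Gamma=\eta T,\quad P=\eta^2T,\quad E=\eta^3T,\quad K=\lceil16\eta^{-6}\ln(2/\eta^2)\rceil,\quad\Delta=2T/K.$$

Then $\Delta\le E\le P/2$. *Level* $k\in\{0,\dots,K\}$ stands for the *nominal time* $k\Delta$. *Window* $j$, for $0\le j\le J=2/\eta^2$, consists of the levels with nominal time in $[jP,(j+1)P)$. Write $d_e/\Delta=q_e+\tau_e$, with $q_e$ an integer and $0\le\tau_e<1$.

A particle with release time $r$ and due date $\bar r$ starts at level $\lceil(r+2P)/\Delta\rceil$. Its last permitted level is $\bar k=\lceil(\bar r+2P+3E)/\Delta\rceil\le K$.

The virtual network has a separate copy for each commodity and each value of $\bar k$. The *states* of a copy are the pairs $(i,k)$ with $i$ a node and $k\le\bar k$. From $(i,k)$, a particle may make one of four moves:

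- It may take the *link arc* $a$ of a link $e=(i,i')$, provided $k+q_e+1\le\bar k$. A fresh coin sends it to $z_a^+=(i',k+q_e+1)$ with probability $\tau_a=\tau_e$, and to $z_a=(i',k+q_e)$ otherwise.
- It may take the *wait arc* to $(i,k+1)$, provided $k<\bar k$.
- It may be *delivered*, provided $i$ is its destination.
- It may be *dropped*.

The *load* of a pair $(e,j)$ is the total flow on link arcs of $e$ whose tails lie in window $j$, divided by $\tilde C_e=C_e(P+4E)$. Each commodity has at most $W=(K+1)^2$ such arcs.

The *drift* of a particle is the nominal time it has spent on link arcs minus their true delays. A trajectory is *accurate* if its drift stays in $[-E,E]$.

**Lemma 1.** *Under any rule that does not see future coins, a trajectory is accurate with probability at least $1-\eta^2$.*

*Proof:* Let $X$ count the coins that selected $z_a^+$, and let $\Theta$ be the sum of $\tau_a$ over the link arcs taken. The drift is $\Delta(X-\Theta)$, and $X\le K$.

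Put $u=\pm\eta^3/4$. Since $1+u\tau\le e^{u\tau}$, the process $(1+u)^Xe^{-u\Theta}$ is a nonnegative supermartingale starting at $1$. Its logarithm is at least $u(X-\Theta)-u^2K$. If $|X-\Theta|>E/\Delta=\eta^3K/2$, this exceeds $\eta^6K/16$ for one sign of $u$. The maximal inequality bounds the probability by $2e^{-\eta^6K/16}\le\eta^2$. ∎

### B. Connections Between the Actual and Virtual Networks

**Proposition 1.** *Any schedule that respects the capacities, and possibly drops particles, can be emulated in the virtual network so that:*

1. *all loads are at most $1$, and the cost does not increase;*
2. *a particle delivered on time is delivered in the emulation with probability at least $1-\eta^2$;*
3. *moves made from window $j$ depend on the schedule only up to time $jP$.*

Conversely, a virtual trajectory is *executed* as follows. The particle draws $u$ uniformly from $[0,\Gamma]$ and starts at its nominal starting time plus $E+u$. It spends time $\Delta$ on a wait arc and $d_e$ on a link arc. It is dropped as soon as its drift leaves $[-E,E]$.

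**Proposition 2.** *If virtual trajectories with loads at most $g$ are executed, link $e$ is entered at rate at most $g(1+8\eta)C_e$. No move is made before its nominal time, and each delivered particle is at most $2\eta T$ late.*

*Proof of both propositions:* See Appendix A. ∎

### C. Flow Matching

A *plan* $x$ assigns nonnegative values to link arcs, wait arcs and deliveries. Given the supply $\sigma_z$ at each state $z$, define

$$x_{\to z}=\sigma_z+\sum_ax_a\Pr\{a\text{ leads to }z\},\qquad x_{z\to}=\sum_{a\text{ leaving }z}x_a,$$

where the second sum includes delivery. The *deficit* of the plan is $\mathrm{def}(x)=\sum_z(x_{z\to}-x_{\to z})_+$. Its *routing table* selects move $a$ at $z$ with probability $x_a/\max\{x_{\to z},x_{z\to}\}$, where $0/0=0$, and otherwise drops the particle.

**Lemma 2.** *Suppose that $x$ supports no cycle of zero-delay link arcs. Under its table, arc $a$ carries at most $x_a$, and the delivered volume falls short of the planned volume by at most $\mathrm{def}(x)$.*

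*Proof:* Levels never decrease, and every arc other than a zero-delay link arc raises the level or ends the trajectory with positive probability. The chain is therefore transient, and its balance equations have a unique solution.

Add a fictitious supply $(x_{z\to}-x_{\to z})_+$ at each $z$. The solution then has throughput $\max\{x_{\to z},x_{z\to}\}$ at $z$, so the flows equal $x$. By linearity, the real flows are part of $x$, and the fictitious traffic accounts for at most $\mathrm{def}(x)$ of the deliveries. ∎

## V. Solution to the Virtual Network

### A. Relaxation to an Ordinary Flow

We replace each coin by a free choice. In the *relaxed network*, link arc $a$ leads to $z_a$ and has capacity $\tilde C_e$. A *companion arc* $a'$ leads from $z_a$ to $z_a^+$. *Entry arcs* lead from a source to the starting states, with the supplies as capacities. Delivery and drop arcs lead to a sink.

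Let $F$ bound the total capacity leaving the source. Arcs without a stated capacity have capacity $F$, and flows may have any value.

A flow is *exact* if $x_{a'}=\tau_ax_a$ for all link arcs. Every routing rule with loads at most $1$ induces an exact flow. The *violation* of a flow is

$$v(x)=\sum_a(\tau_ax_a-x_{a'})_+ .$$

No arc lowers the level, so at most $F$ units cross from levels $\le k$ to levels $>k$. Hence every flow satisfies

$$\sum_ax_{a'}\le KF.\tag{1}$$

To turn a flow into a plan, copy its link, wait and delivery values, and add $(x_{a'}-\tau_ax_a)_+$ to the wait arc leaving $z_a$. Arc $a$ and this added waiting contribute at least $x_{a'}$ to $z_a^+$. Their net contribution to $z_a$ is $x_a-x_{a'}-(\tau_ax_a-x_{a'})_+$. If the supplies are at least the entry flows, conservation therefore gives

$$\mathrm{def}\le v(x).\tag{2}$$

### B. The Coupling Inequality

Fix $\theta>0$. For vectors $\alpha,\xi\ge0$ and a positive *reference* vector $y$, define

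$$D(\alpha,\xi;y)=\sum_b(\alpha_b-\xi_b)\ln\frac{\alpha_b+\theta}{y_b}.$$

Writing $\alpha_b-\xi_b=(\alpha_b+\theta)-(\xi_b+\theta)$ shows that $D$ is convex in $\alpha$.

**Lemma 3.** *Let $\Lambda\ge2$ and $I=\lceil\Lambda^2\ln(1+Z/\theta)\rceil$. Let $\alpha^i,\beta^i\in[0,Z]^A$, for $1\le i\le I$, be arbitrary. Define, coordinatewise,*

$$y^1=\theta,\qquad y^{i+1}=\sqrt{(\alpha^i+\theta)(\beta^i+\theta)}.\tag{3}$$

*If $\xi\ge0$, $\|\xi\|_1+A\theta\le M$ and $\|\beta^i\|_1+A\theta\le M$ for all $i$, then*

$$\frac1I\sum_i\|(\alpha^i-\beta^i)_+\|_1\le\frac\Lambda I\sum_i\big[D(\alpha^i,\xi;y^i)+D(\beta^i,\xi;y^i)\big]+\frac{4M}\Lambda .$$

*Proof:* Fix an iteration and a coordinate. Write $a=\alpha+\theta$, $b=\beta+\theta$, $s=\xi+\theta$ and $y'=\sqrt{ab}$. Since $t\ln(t/y)\ge t-y$,

$$(a-s)\ln\frac ay+(b-s)\ln\frac by\ \ge\ (\sqrt a-\sqrt b)^2+2(y'-y)-2s\ln\frac{y'}y .$$

The last two terms telescope over $i$, and $\theta\le y^{I+1}\le Z+\theta$. Thus the average of $\sum(\sqrt a-\sqrt b)^2$ is at most the average of the bracket in the statement, plus $2M/\Lambda^2$. Finally, for $a>b$,

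$$a-b=(\sqrt a-\sqrt b)^2+2\sqrt b\,(\sqrt a-\sqrt b)\le\Lambda(\sqrt a-\sqrt b)^2+2b/\Lambda .$$

Summing over coordinates and averaging proves the claim. ∎

Because the sequences are arbitrary, they may depend on random samples. Section VII uses this.

### C. Near-Optimal Virtual Flow

We also allow *interface arcs*, which feed states from the source side or lead from states to the sink. Together they carry at most $2F$. Write $x_{\mathcal I}$ for the flow on them.

**Proposition 3.** *Consider a relaxed network with at most $A$ arcs and costs $c$. Let $\theta\le F/A$, $\Lambda_0\ge0$, $\nu\in(0,1)$, and let $y$ have entries in $[\theta,Z+\theta]$. Suppose that $\theta$ and the capacities are multiples of $1/Z$, and that the capacities and $|c_a|$ are at most the integer $Z$. In deterministic time $A^{1+o(1)}\mathrm{poly}(K,\Lambda_0,1/\nu,\log Z)$, one can compute a flow $x$ such that every exact flow $x^*$ satisfies*

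$$c\cdot x+v(x)+\Lambda_0D(x_{\mathcal I},x^*_{\mathcal I};y)\le c\cdot x^*+\nu F.\tag{4}$$

*Proof:* See Appendix B. ∎

## VI. Solution for Known Traffic

It remains to share capacities among levels and commodities, and to serve every request in full. The *resources* are the pairs $(e,j)$ and the budget. The budget has index $0$, and its load is the cost divided by $B$. Let $N'$ bound the numbers of resources and requests, and set

$$\eta=\varepsilon/50,\qquad\zeta=\eta/W,\qquad R=\lceil\ln N'/(\zeta\eta^2)\rceil.$$

A *block* is a set of requests of one commodity whose rewards $b_s$ per unit volume lie in a common interval $(\bar b/2,\bar b]$. Given prices $p\ge0$, a load vector $\ell$ is charged $\pi(\ell)=p\cdot\ell+\eta\ell_0$.

**Lemma 4.** *For a block, one call to Proposition 3, one call to Fact 1 and linear additional work produce a table, admitted fractions, delivered fractions $f_s\in[0,1]$, and an upper bound $\ell$ on the loads. They satisfy $\ell_r\le W$ for $r\ne0$, and the profit $\sum_sb_s\lambda_sf_s-\pi(\ell)$ is nonnegative. If $\mathscr P_T$ is feasible, then also*

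$$\sum_sb_s\lambda_sf_s-\pi(\ell)\ge(1-4\eta)\sum_sb_s\lambda_s-\pi(\ell^*),\tag{5}$$

*where $\ell^*$ is the load of the block in the emulation of a feasible schedule.*

*Proof:* See Appendix C. ∎

**Algorithm 1.** Start with $X_r=Y_s=0$, and repeat the following round $R$ times.

1. Set $w_s\propto e^{-\zeta Y_s}$ with $\sum_sw_s=1$. Set $b_s=(1+10\eta)w_s/\lambda_s$ and $\Sigma=\sum_re^{\zeta X_r}$.
2. Group the requests with $w_s\ge\eta/|\mathcal S|$ into blocks, by commodity and by $\lceil\log_2b_s\rceil$. All other requests get $f_s=0$.
3. For each block in turn, apply Lemma 4 with the current prices $p_r=e^{\zeta X_r}/\Sigma$. Add $\ell$ to $X$ and $f_s$ to $Y_s$.
4. If $\sum_sw_sf_s<\eta$, declare infeasibility.

To route a particle, pick a uniformly random round and simulate its admission rule and table. Repeat until the trajectory is delivered and accurate. Execute that trajectory, with all link entry times multiplied by $1+30\eta$.

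## VII. Solution for Random Arrivals

### A. Frames and Stages

Set $T=24L/\varepsilon$, $H=T-3L$ and $\eta=\varepsilon^3/384$. In each frame of $T$ slots, the first $H$ are *open*. Arrivals in the other slots are dropped and recorded as samples.

To embed slots in continuous time, give each particle a uniform *phase* in $[0,1)$, added to its release time and due date. In the other direction, a link entry at time $t$ is carried out in slot $\lfloor t\rfloor$. This preserves the order of moves, and turns a rate bound into the same per-slot bound.

*Batch* $j$ consists of the arrivals in open slots $t$ with $(j-1)P<t\le jP$. Batches are independent, and the particles of batch $j$ start in windows after $j$. Let $F_j$ be $1/U$ plus the volume of batches $0,\dots,j$. Then $F_j\le F_{\max}=TU+1$.

The *stage network* $\mathcal N_j$ contains the states in windows $\ge j$ and the following arcs:

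- the moves out of window $j$, with their companion arcs;
- entry arcs for batch $j$;
- for $j>0$, an arc of capacity $F_{j-1}$ from the source to a hub, and an *input arc* from the hub to every state;
- an *output arc* to the sink from every state in a window after $j$.

The input and output arcs form the interface. Their flows are written $\mathrm{in}(x)$ and $\mathrm{out}(x)$. A stage may thus borrow traffic that the previous stage did not leave for it, much like the reservoirs of [1].

Given a weight $\kappa\ge0$, link arcs of $e$ cost $\kappa c_e$, delivery arcs cost $-1$, and other arcs cost $0$. Let $A=O(mK^2)$ bound the number of arcs in every stage, and put

$$\theta=\frac1{AU},\quad\nu=\frac\eta{4(J+1)},\quad\Lambda_0=\frac8\nu,\quad\vartheta=\ln\Big(1+\frac{F_{\max}}\theta\Big),\quad I=\lceil\Lambda_0^2\vartheta\rceil .$$

**Lemma 5.** *Given references in $[\theta,F_{\max}+\theta]$, a total of $\mathrm{poly}(\log mU,1/\varepsilon)$ calls to Proposition 3 yield a flow in $\mathcal N_j$ with loads at most $1+\eta$. It satisfies (4), with $F=F_j$, for every exact flow $x^*$ with loads at most $1$.*

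*Proof:* See Appendix D. ∎

### B. Coupling Consecutive Stages

**Algorithm 2:** $\mathrm{Plan}(j,y,F_{j-1},\text{batch }j)$. Set $y^1=\theta$. For $i=1,\dots,I$:

1. Compute $x^i$ by Lemma 5, with input reference $y$ and output reference $y^i$. If $j=J$, return $x^i$.
2. Take a fresh sample of batch $j+1$. Let $x'$ be the flow returned by $\mathrm{Plan}(j+1,y^i,F_j,\text{sample})$.
3. Compute $y^{i+1}$ by (3), with $\alpha^i=\mathrm{in}(x')$ and $\beta^i=\mathrm{out}(x^i)$.

Return $(x^i,y^i)$ for a uniformly random $i$.

In slot $\lfloor jP\rfloor$, the controller calls Plan on the actual batch $j$, using the reference returned at stage $j-1$. It appends the returned flow $x_j$ to its plan, converted as in Section V-A. The table at a state in window $j$ depends only on stages $0,\dots,j$, so by Proposition 2 it is ready when needed. A fraction $1-10\eta$ of each open-slot arrival executes these tables, and the rest is dropped.

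**Proposition 4.** *Suppose the samples are i.i.d. with the arrival law and independent of the frame's arrivals. The resulting policy respects all capacities and finishes within the frame. Let $G$ be its cost and $Y$ the volume it delivers at most $\lfloor\varepsilon L\rfloor$ slots late. Let $G^*$ and $Y^*$ be the cost and on-time volume of any admissible policy serving the same open slots. Then*

$$\mathbb E[Y-\kappa G]\ge\mathbb E[Y^*-\kappa G^*]-\tfrac\varepsilon2H\lambda .$$

*Proof:* See Appendix D. ∎

### C. Virtual Queue

Frames are grouped into *epochs* of $n_f=(\log mU)^{\mathrm{poly}(1/\varepsilon)}$ frames. The closed slots of one epoch then supply enough samples for one frame, and every frame of the next epoch reuses them. The first epoch sends nothing.

Let $B_0=n_fTU$ and $V=2B_0^2U$. The controller keeps a virtual queue $Q$, initially $0$, and uses $\kappa=V/(Q+1)$ throughout an epoch. After each epoch but the first, it sets

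$$Q\leftarrow\max\{Q+(\gamma-\varepsilon/2)A_{\rm ep}-Y_{\rm ep},\,0\}.\tag{6}$$

Here $A_{\rm ep}$ is the volume that arrived in the open slots of the epoch, and $Y_{\rm ep}$ is the sum of $Y$ over its frames.

## VIII. Conclusions

For divisible traffic and fixed accuracy, the peak-constrained problem $\mathscr P_0$ can be approximated with polylogarithmically many static flow computations per frame, at a small loss in reliability and deadline. This needs neither large capacities nor knowledge of the arrival law. With known traffic, the dependence on the accuracy is polynomial. Exact deadlines for unbounded $L$, indivisible packets and distributed planning are not addressed here.

## Appendix A: Proofs of Propositions 1 and 2

### A. Emulation

Drop an undelivered particle when its due date passes, or when it would enter a link that it cannot leave by its due date. This loses no timely delivery.

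The *steps* of a particle are its link entries, the moments when its total waiting time reaches a positive multiple of $\Delta$, and its delivery or drop. The virtual particle makes the corresponding moves in order. It is dropped once its drift leaves $[-E,E]$.

Suppose a step at real time $t$ is emulated from nominal time $t'$. Rounding the starting time adds between $0$ and $\Delta$. Waiting that has not yet been emulated subtracts between $0$ and $\Delta$. The drift contributes at most $E$ in either direction. Hence

$$|t'-t-2P|\le\Delta+E\le2E.\tag{7}$$

A link entry has $t+d_e\le\bar r$, so both of its possible heads have nominal time at most $t'+d_e+\Delta\le\bar r+2P+3E$. The required arc therefore exists. The same bound covers wait arcs.

By (7), the link entries emulated from one window come from a real interval of length $P+4E$. This gives the load bound. The virtual particle uses a prefix of the real walk, so the cost does not increase.

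Part 2 follows from Lemma 1. For part 3, a move from window $j$ emulates a step at time $t<(j+1)P-2P+2E\le jP$. ∎

### B. Execution

Before the shift $u$ is added, a move with nominal time $t'$ takes place in $[t',t'+2E]$. No move is therefore early. Delivery occurs by

$$\bar k\Delta+2E+\Gamma\le\bar r+2P+6E+\Gamma\le\bar r+2\eta T.$$

The shift is independent of the trajectory. Thus the entry rate of $e$ at time $t$ equals $1/\Gamma$ times the volume of unshifted entries in $[t-\Gamma,t]$. Their nominal times meet at most $(\Gamma+2E)/P+2$ windows. The rate is at most

$$gC_e\,\frac{P+4E}\Gamma\Big(\frac{\Gamma+2E}P+2\Big)=gC_e(1+4\eta)(1+2\eta+2\eta^2)\le g(1+8\eta)C_e.\qquad∎$$

## Appendix B: Proof of Proposition 3

Put $M=(K+1)F$, $\Lambda=16(K+1)/\nu$ and $\omega=\nu/(18(K+1))$. We compute flows $x^1,x^2,\dots$ for the number of iterations given by Lemma 3. References $\rho^i$ are updated by (3), with $\alpha^i_a=\tau_ax^i_a$ and $\beta^i_a=x^i_{a'}$.

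In iteration $i$, add the following marginal costs to $c$, as functions of the arc flow $t$:

$$2\Lambda\tau_a\ln\frac{\tau_at+\theta}{\rho^i_a}\ \text{ on }a,\qquad2\Lambda\ln\frac{t+\theta}{\rho^i_a}\ \text{ on }a',\qquad\Lambda_0\ln\frac{t+\theta}{y_b}\ \text{ on }b\in\mathcal I.$$

*Discretization.* Let $n_0=\lceil\max\{2\Lambda,\Lambda_0\}/\omega\rceil$. Cut each arc's range at $t_0=0$ and $t_{k+1}=t_k+(\theta/n_0)\lfloor1+t_k/\theta\rfloor$. This gives $O(n_0\log Z)$ pieces. On each piece, $\ln(\tau t+\theta)$ varies by at most $1/n_0$, for every $\tau\in[0,1]$.

Give each piece the marginal cost at its left endpoint, rounded down to a multiple of $1/\lceil AZ/(\omega F)\rceil$. These costs are nondecreasing along each arc. Representing the pieces as parallel arcs and scaling to integers, Fact 1 yields an exact minimizer $x^i$ of the resulting convex cost.

*Optimality.* There is a subgradient $g$ at $x^i$ with $g\cdot(x^i-x^*)\le0$ for every flow $x^*$. Apart from rounding, $g$ differs from the stated marginal costs by at most $\omega\tau_a$ on $a$, and by at most $\omega$ on companion and interface arcs. Rounding changes the inner product by at most $\omega F$.

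Let $x^*$ be exact, and put $\xi_a=\tau_ax^*_a=x^*_{a'}$. By (1), $\|\xi\|_1$ and $\|\beta^i\|_1$ are at most $KF$, and $\|\alpha^i\|_1\le KF+v(x^i)$. The total error is therefore at most

$$\omega\big(v(x^i)+4KF+5F\big)\le v(x^i)+\nu F/2.$$

Consequently,

$$c\cdot x^i+\Lambda_0D(x^i_{\mathcal I},x^*_{\mathcal I};y)+2\Lambda\big[D(\alpha^i,\xi;\rho^i)+D(\beta^i,\xi;\rho^i)\big]\le c\cdot x^*+v(x^i)+\frac{\nu F}2.$$

Average over $i$. By Lemma 3, the average of the last term on the left is at least twice the average of $v(x^i)$, minus $8M/\Lambda=\nu F/2$. So (4) holds on average over the iterates. Its left side is convex in $x$, so it holds for the average flow. That flow does not depend on $x^*$. ∎

## Appendix C: Proofs of Lemma 4 and Theorem 1

### A. One Block

Rescale so that $\bar b=1$, and let $F=\sum_s\lambda_s$. Give the entry arc of request $s$ cost $-b_s$, drop arcs cost $1$, and link arcs the cost induced by $\pi$. Other arcs cost $0$. Apply Proposition 3 with no interface, $\theta=1/A$ and $\nu=\eta$.

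Every cycle consists of link arcs within one level. Cancel all cycles by minimizing the total link flow, with the present values as upper bounds and all other arcs fixed. This is one call to Fact 1, and it increases neither $c\cdot x$ nor $v(x)$.

Admit the entry flows and form the table. Its transition graph is acyclic, so one backward pass computes all $f_s$. Let $\ell$ be the load vector of $x$. The arc capacities give $\ell_r\le W$ for $r\ne0$.

By (2) and Lemma 2, the admitted but undelivered volume is at most the flow on drop arcs plus $v(x)$. Since $b_s\le1$, the profit is at least $-c\cdot x-v(x)$. Comparing with the emulated feasible schedule, (4) bounds this below by

$$\sum_sb_s\lambda_s-\pi(\ell^*)-(\eta^2+\eta)F.$$

As $F\le2\sum_sb_s\lambda_s$, this gives (5). If the computed profit is negative, admit nothing and set $\ell=0$. ∎

### B. Analysis of Algorithm 1

Let $g=\sum_sw_sf_s\le1$ be the gain of a round. Nonnegative profit gives $\eta\ell_0\le2$ for each block, so $\zeta\ell_r\le\eta$ for all resources. It also gives $\sum_{\rm blocks}p\cdot\ell\le(1+10\eta)g$. During the round, $\sum_rp_r$ therefore grows from $1$ to at most

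$$1+\zeta(1+\eta)(1+10\eta)g\le1+\eta.\tag{8}$$

Suppose the instance is feasible. The vectors $\ell^*$ of the blocks sum to at most $1$ in every coordinate, and prices only increase during the round. Hence $\sum_{\rm blocks}\pi(\ell^*)\le1+2\eta$. The omitted requests have total weight at most $\eta$. Summing (5) yields

$$(1+10\eta)g\ge(1+10\eta)(1-5\eta)-1-2\eta\ge2\eta .$$

Thus $g\ge\eta$, and step 4 never errs.

Now suppose all $R$ rounds finish, with total gain $\bar g\ge\eta R\ge\ln N'/(\zeta\eta)$. By (8),

$$\max_rX_r\le(1+\eta)(1+10\eta)\bar g+\frac{\ln N'}\zeta\le(1+13\eta)\bar g.$$

Each round multiplies $\sum_se^{-\zeta Y_s}$ by at most $1-\zeta(1-\zeta)g$. Hence

$$\min_sY_s\ge(1-\zeta)\bar g-\frac{\ln N'}\zeta\ge(1-2\eta)\bar g.$$

By Lemma 1, discarding inaccurate trajectories reduces $Y_s$ by at most $\eta^2R\le\eta\bar g$. Each sampling attempt thus succeeds with probability at least $(1-3\eta)\bar g/R\ge\eta/2$. The accepted trajectories have all loads, including the budget load, at most

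$$\frac{1+13\eta}{1-3\eta}\le1+18\eta.$$

By Proposition 2, the executed rates are at most $(1+18\eta)(1+8\eta)C_e\le(1+30\eta)C_e$. Multiplying entry times by $1+30\eta$ restores the capacities and only adds waiting. A particle arrives by $(1+30\eta)(\bar r+2\eta T)\le\bar r+\varepsilon T$.

There are $R=\mathrm{poly}(1/\varepsilon)\log N$ rounds. Each has $O(\log(NU/\varepsilon))$ blocks per commodity, and a block's network has $O(mK^2)$ arcs besides its entry arcs. The threshold on $w_s$ and (8) keep the rescaled costs polynomially bounded. The running time follows from Proposition 3. ∎

## Appendix D: Proofs of Lemma 5 and Proposition 4

### A. One Stage

Let $\mu=(2+2\Lambda_0\vartheta)/\eta$, and write $\Psi(x)$ for the left side of (4). Run exponential weights with one expert per link and one extra expert whose gain is always $0$.

Given weights $p$, add $\mu Fp_e/\tilde C_e$ to the cost of the link arcs of $e$, and apply Proposition 3 with accuracy $\nu/2$. Give link $e$ the gain $\ell_e(x)-1\in[-1,W]$, where $\ell_e$ is its load. Since $\ell_e(x^*)\le1$,

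$$\Psi(x)+\mu F\sum_ep_e(\ell_e(x)-1)\le c\cdot x^*+\nu F/2.$$

With the standard step size, the average regret over $t$ steps is at most $(W+1)\sqrt{\ln(m+1)/(2t)}$ [21, Thm. 2.2]. Choose $t$ so that this is at most $\nu/(2\mu)$. By convexity, the average flow $\bar x$ satisfies

$$\Psi(\bar x)+\mu F\big(\max_e\ell_e(\bar x)-1\big)_+\le c\cdot x^*+\nu F.$$

This gives (4). For $x^*=0$ we have $\Psi(\bar x)\ge-F-2F\Lambda_0\vartheta$, so all loads are at most $1+\eta$. ∎

### B. One Frame

*The comparator.* Under the competing policy, let each particle follow the proportions in which its queue is split. A particle of phase $\varphi$ performs the action of slot $t$ at time $t+\varphi$. This schedule respects the capacities, and up to time $jP$ it depends on the arrivals only through batches $0,\dots,j$.

Apply Proposition 1. Let $x_j^*$ be the resulting flow in $\mathcal N_j$, averaged over everything except the batches. Its output arcs carry the traffic pending in later windows. Then $x_j^*$ is exact, has loads at most $1$, and depends only on batches $0,\dots,j$. Moreover, $\xi_{j+1}:=\mathrm{out}(x_j^*)=\mathrm{in}(x^*_{j+1})$, and

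$$\mathbb E\sum_jc\cdot x_j^*\le-\mathbb E[Y^*-\kappa G^*]+\eta^2H\lambda.\tag{9}$$

*Backward induction.* For the actual run, define

$$S_j=\sum_{t\ge j}\big[c\cdot x_t+v(x_t)\big]+\sum_{t>j}\big\|(\mathrm{in}(x_t)-\mathrm{out}(x_{t-1}))_+\big\|_1 .$$

We claim that, conditionally on any batches $0,\dots,j$ and any reference $y$ passed to stage $j$,

$$\mathbb E\big[S_j+\Lambda_0D(\mathrm{in}(x_j),\xi_j;y)\big]\le\mathbb E\sum_{t\ge j}\big[c\cdot x_t^*+2\nu F_t\big].\tag{10}$$

For $j=J$ this follows from Lemma 5. For $j<J$, let $(x_j,y')$ be the returned pair. Lemma 5 gives

$$c\cdot x_j+v(x_j)+\Lambda_0D(\mathrm{in}(x_j),\xi_j;y)+\Lambda_0D(\mathrm{out}(x_j),\xi_{j+1};y')\le c\cdot x_j^*+\nu F_j.$$

Add (10) for stage $j+1$ with reference $y'$, and take expectations. With $\alpha=\mathrm{in}(x_{j+1})$ and $\beta=\mathrm{out}(x_j)$, it remains to show that

$$\mathbb E\big[\|(\alpha-\beta)_+\|_1-\Lambda_0D(\alpha,\xi_{j+1};y')-\Lambda_0D(\beta,\xi_{j+1};y')\big]\le\nu F_j.\tag{11}$$

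Given $(x^i,y^i)$, the simulated call in iteration $i$ has the same law as the actual next call would have if that pair were returned. Thus $(\alpha,\beta,y')$ has the law of $(\alpha^i,\beta^i,y^i)$ for a uniform index $i$.

The conditioning fixes $\xi_{j+1}$, because the competing policy is online. Lemma 3, with $M=2F_j$ and $Z=F_{\max}$, applies to every realization of the simulated sequence. It bounds the left side of (11) by $8F_j/\Lambda_0=\nu F_j$. This proves (10).

Stage $0$ has no input, and $\mathbb EF_t\le2H\lambda$. So (9) and (10) give

$$-\mathbb ES_0\ge\mathbb E[Y^*-\kappa G^*]-(\eta^2+\eta)H\lambda.$$

*Execution.* Sum the conservation equations of each state over all stages that contain it. As in (2), the deficit of the combined plan is at most the sum of the violation and mismatch terms in $S_0$. By Lemma 2, the tables applied to all open-slot traffic give a delivered volume, less $\kappa$ times the cost, of at least $-S_0$.

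The loads are at most $1+\eta$, and $(1-10\eta)(1+\eta)(1+8\eta)\le1$. By Proposition 2, the admitted traffic respects every capacity on every sample path. Thinning and inaccurate trajectories lose at most $(10\eta+\eta^2)H\lambda$ in expectation, and do not add cost.

In continuous time, the lateness is at most $2\eta T=\varepsilon^2L/8$, so all traffic leaves within the frame. In slots, a particle of phase $\varphi$ is late by at most $\lfloor\varphi+\varepsilon^2L/8\rfloor$. There are two cases:

- If $L\ge1/\varepsilon$, this is at most $\lceil\varepsilon^2L/8\rceil\le\lfloor\varepsilon L\rfloor$.
- If $L<1/\varepsilon$, it is $0$ unless $\varphi\ge1-\varepsilon/8$. We count those particles as lost.

The total loss is at most $(13\eta+\varepsilon/8)H\lambda\le\varepsilon H\lambda/2$. ∎

## Appendix E: Proof of Theorem 2

We may assume $\gamma>\varepsilon$, since otherwise sending nothing suffices.

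*A one-frame benchmark.* Take any feasible policy for $\mathscr P_0$. Attribute its deliveries and costs to consecutive blocks of $H$ arrival slots. Each block's traffic leaves within $L$ further slots, so these quantities have the same long-run averages as the policy.

The treatment of any one block can be reproduced by an admissible one-frame policy, which simulates the other arrivals privately. Hence, for every $\kappa$, the supremum of $\mathbb E[Y^*-\kappa G^*]$ is at least $H(\gamma\lambda-\kappa h^\star)$.

*Drift plus penalty.* The samples used in an epoch come from the closed slots of the previous one. They are independent of the current $Q$ and of the current arrivals. Proposition 4 therefore applies to every frame of the epoch, conditionally on $Q$.

Put $X=(\gamma-\varepsilon/2)A_{\rm ep}-Y_{\rm ep}$, and let $G_{\rm ep}$ be the cost of the epoch. Summing over its frames and multiplying by $Q+1$ gives

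$$\mathbb E\big[(Q+1)X+VG_{\rm ep}\mid Q\big]\le Vn_fHh^\star .$$

Since $|X|\le B_0$, the updated queue $Q'$ in (6) satisfies

$$\mathbb E\big[\tfrac12(Q'^2-Q^2)+VG_{\rm ep}\big]\le2B_0^2+Vn_fHh^\star .$$

Sum over $t$ epochs. The long-run cost per slot is at most $h^\star+2B_0^2/V=h^\star+1/U$. Also $\mathbb EQ^2=O(t)$, so $\sum\mathbb EX\le\mathbb EQ=O(\sqrt t)$. The delivery rate is thus at least $(\gamma-\varepsilon/2)\lambda H/T\ge(\gamma-\varepsilon)\lambda$.

*Complexity.* A frame uses $O(JI^{J+1})$ calls to Lemma 5 and at most as many sampled batches. Here $J=\mathrm{poly}(1/\varepsilon)$ and $I=\mathrm{poly}(1/\varepsilon)\log mU$, which also gives the stated value of $n_f$.

The recursion has a fixed shape, so each recorded slot is assigned to a sampled batch in advance. Each nonzero arrival entry is split once, according to phase, among $O(K)$ starting states. The resulting supplies and the capacities $\tilde C_e$ are multiples of $\eta^3/K$. Since $\kappa\le V$, Proposition 3 applies with $\log Z=\mathrm{poly}(1/\varepsilon)\log mU$. This proves part 4. ∎

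## References

[1] Y. Cai, J. Llorca, A. M. Tulino, and A. F. Molisch, "Ultra-reliable distributed cloud network control with end-to-end latency constraints," arXiv:2205.02427, 2022.

[2] O. Aygün, V. N. Vitale, A. M. Tulino, H. Feng, E. Erkip, and J. Llorca, "A constrained RL approach for cost-efficient delivery of latency-sensitive applications," arXiv:2603.04353, 2026.

[3] R. Singh and P. R. Kumar, "Throughput optimal decentralized scheduling of multi-hop networks with end-to-end deadline constraints: Unreliable links," arXiv:1606.01608, 2016.

[4] C. Tsanikidis and J. Ghaderi, "Near-optimal packet scheduling in multihop networks with end-to-end deadline constraints," arXiv:2310.19077, 2023.

[5] C. Swamy and D. B. Shmoys, "Sampling-based approximation algorithms for multistage stochastic optimization," *SIAM J. Comput.*, 2012.

[6] G. Lan and Z. Zhou, "Dynamic stochastic approximation for multi-stage stochastic optimization," *Math. Program.*, 2021.

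[7] S. Cetin, Y. Chen, and D. A. Goldberg, "Online stochastic packing and combinatorial allocation with general correlations," arXiv:2508.13458, 2025.

[8] B. Klinz and G. J. Woeginger, "Minimum-cost dynamic flows: The series-parallel case," *Networks*, 2004.

[9] A. Hall, S. Hippler, and M. Skutella, "Multicommodity flows over time: Efficient algorithms and complexity," *Theor. Comput. Sci.*, 2007.

[10] L. Fleischer and M. Skutella, "Quickest flows over time," *SIAM J. Comput.*, 2007.

[11] S. Chen, S. Chen, S. Gao, Z. Jiang, D. Ma, and W. Yang, "Generalized flows over time: Complexity, structure and algorithm," arXiv:2611.02481, 2026.

[12] J. van den Brand, L. Chen, R. Kyng, Y. P. Liu, R. Peng, M. Probst Gutenberg, S. Sachdeva, and A. Sidford, "A deterministic almost-linear time algorithm for minimum-cost flow," arXiv:2309.16629, 2023.

[13] L. Chen, A. Graur, and A. Sidford, "Accelerated approximate optimization of multi-commodity flows on directed graphs," arXiv:2503.24373, 2025.

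[14] B. Haeupler, D. E. Hershkowitz, and T. Saranurak, "Maximum length-constrained flows and disjoint paths: Distributed, deterministic and fast," arXiv:2111.01422, 2021.

[15] V. Ashvinkumar, "A deterministic near-linear time approximation algorithm for restricted shortest paths in directed graphs," arXiv:2610.18337, 2026.

[16] H. J. Kushner and P. Dupuis, *Numerical Methods for Stochastic Control Problems in Continuous Time*. Springer, 2001.

[17] I. Csiszár and G. Tusnády, "Information geometry and alternating minimization procedures," *Statistics & Decisions*, 1984.

[18] N. E. Young, "Sequential and parallel algorithms for mixed packing and covering," in *Proc. IEEE FOCS*, 2001.

[19] N. Garg and J. Könemann, "Faster and simpler algorithms for multicommodity flow and other fractional packing problems," *SIAM J. Comput.*, 2007.

[20] M. J. Neely, *Stochastic Network Optimization with Application to Communication and Queueing Systems*. Morgan & Claypool, 2010.

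[21] N. Cesa-Bianchi and G. Lugosi, *Prediction, Learning, and Games*. Cambridge Univ. Press, 2006.
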